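# A short proof of the stability bound for SMC²

Claude

*Autonomous unpublished manuscript*

**Summary.** The SMC² algorithm of Chopin, Jacob and Papaspiliopoulos replaces the likelihood in iterated batch importance sampling (IBIS) by a particle estimate. Its complexity theorem says that, over a block of $p$ observations, $O(p)$ state particles retain half of the effective sample size of IBIS, however late the block starts. We prove this from first principles, with a factor that tends to one in place of one half. The proof uses a telescoping product, the variance of an average of independent variables, and a geometric series. It needs no coalescent expansion, and it covers a step missing from the original argument. The second part of the theorem concerns blocks of length proportional to time. We show that it is false as an almost sure statement, and prove it in probability without Laplace expansions. For completeness we also derive the identity that makes SMC² exact.

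## 1. Introduction

### 1.1. Objectives

Let $(x_t)$ be a hidden Markov chain with initial density $\mu_\theta$ and transition density $f_\theta(x_{t+1}|x_t)$. It is observed through variables $y_t$ with density $g_\theta(y_t|x_t)$, and $\theta\in\Theta$ has prior $p(\theta)$. SMC² tracks the posteriors $p(\theta,x_{1:t}|y_{1:t})$ by running one particle filter for each member of a population of parameter values.

Chopin, Jacob and Papaspiliopoulos (2013), henceforth CJP, support the algorithm with two results. Their Proposition 1 is an algebraic identity for the target distribution. Their Proposition 2 controls weight degeneracy, and carries all the analytic difficulty. Our aim is an elementary, self-contained proof of the latter. We treat both results and keep their numbering.

### 1.2. State of the art

Proposition 1 is a marginal form of the identity behind particle MCMC (Andrieu et al., 2010). The cancellation in our Appendix A is theirs, and we claim no novelty for it.

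For Proposition 2(a), the only argument we know is that of CJP. It quotes the variance bound of Cérou et al. (2011), which is proved by expanding second moments over coalescent trees. Other finite-sample analyses of particle filters have appeared since, for example Andrieu et al. (2018) and Golowich et al. (2026).

A variance bound for a filter run over the block is, however, not enough. The block starts from a random particle configuration, whose law is tilted by all earlier likelihood estimates. The error in that configuration must be controlled uniformly in time, and CJP omit this step (Section 4.1). A repair along their lines would need a second substantial result, such as the time-uniform estimates for conditional particle filters of Karjalainen et al. (2023). For Proposition 2(b), CJP also rely on the Laplace expansions of Chopin (2002, 2004).

### 1.3. Proposed approach

We do not split the filter at the start of the block. Instead we write the likelihood estimates at both ends of the block as products of factors with conditional mean one, and compare the products factor by factor. Each step inside the block costs $O(1/N)$, where $N$ is the number of state particles. The costs of the earlier steps decay geometrically, so the whole past also costs $O(1/N)$. This one calculation replaces both the variance theorem and the time-uniform estimate.

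The ingredients are known. The product formula is the multiplicative form of the martingale behind unbiasedness (Del Moral, 2004, Proposition 7.4.1; see also Pitt et al., 2010). The closest idea is that of Whiteley and Lee (2014). They tilt the transitions of a whole particle system by empirical averages, and bound the asymptotic growth rate of a second moment through the oscillation of a ratio of two functions. Our calculation is a finite-horizon comparison of this kind, between the tilts given by two horizons.

The geometric decay is Doeblin's contraction argument; Bérard et al. (2014, Section 3) use such contraction for the same backward functions. Bounding a second moment by successive conditioning is standard; see for instance Sherlock et al. (2026). The first step of Appendix C is a routine posterior concentration estimate, in the spirit of van der Vaart (1998, Chapter 10).

### 1.4. Plan, notations

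Section 2 fixes the algorithms and Section 3 states the results. Section 4 gives two counterexamples, and Section 5 an extension. The proofs are in the appendices, the main one being Appendix B.

We write $N$ for CJP's $N_x$, $Z_t=p(y_{1:t}|\theta)$, and $\nu(\varphi)=\int\varphi\,d\nu$. For a positive function $\varphi$, let $R(\varphi)=\sup\varphi/\inf\varphi$. Dependence on $\theta$ is often suppressed.

## 2. Preliminaries

### 2.1. Particle filters

Fix $\theta$ and proposal densities $q_s$ that are positive wherever the numerators of the weights below are. At time $1$, draw $x_1^1,\dots,x_1^N$ independently from $q_1$. At time $s\ge2$, independently for each $i$, draw an ancestor $a_{s-1}^i$ with probabilities $W_{s-1}^{1:N}$, and then draw $x_s^i$ from $q_s(\cdot|x_{s-1}^{a_{s-1}^i})$.

Write $q_s^i$ for the proposal density evaluated at $x_s^i$. The weights are

$$
w_1^i=\frac{\mu_\theta(x_1^i)g_\theta(y_1|x_1^i)}{q_1^i},\qquad
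w_s^i=\frac{f_\theta(x_s^i|x_{s-1}^{a_{s-1}^i})\,g_\theta(y_s|x_s^i)}{q_s^i},
$$

and we set

$$
\ell_s=\frac1N\sum_{i=1}^Nw_s^i,\qquad W_s^i=\frac{w_s^i}{N\ell_s},\qquad \hat Z_t=\prod_{s=1}^t\ell_s .
$$

If $\ell_s=0$, take $W_s^i=1/N$. The variables drawn up to time $t$ have joint density

$$
\psi_{t,\theta}=\prod_{s=1}^t\prod_{i=1}^N\xi_s^i,\qquad \xi_1^i=q_1^i,\qquad \xi_s^i=W_{s-1}^{a_{s-1}^i}q_s^i\quad(s\ge2).
$$

The *bootstrap* filter has $q_1=\mu_\theta$ and $q_s=f_\theta$, so that $w_s^i=g_\theta(y_s|x_s^i)$.

### 2.2. IBIS and SMC²

IBIS multiplies the weight of each $\theta$-particle by $Z_s/Z_{s-1}$ at time $s$. When the weights become too uneven, it resamples and moves the particles. SMC² does the same with the factor $\ell_s$ supplied by the filter attached to that particle. Its target at time $t$, a function of $\theta$ and of all the filter variables, is therefore

$$
\pi_t=\frac{p(\theta)\,\psi_{t,\theta}\,\hat Z_t}{p(y_{1:t})}. \tag{1}
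$$

## 3. Validity and stability of SMC²

### 3.1. Formal justification

The lineage of particle $n$ at time $t$ is given by $b_t^n=n$ and $b_{s-1}^n=a_{s-1}^{b_s^n}$. Its trajectory is $\mathbf x_{1:t}^n=(x_1^{b_1^n},\dots,x_t^{b_t^n})$.

**Proposition 1.** *For all $N,t\ge1$, $\pi_t$ is a probability density, and*

$$
\pi_t=\frac{p(\theta|y_{1:t})}{N^t}\sum_{n=1}^Np(\mathbf x_{1:t}^n|\theta,y_{1:t})\prod_{s=1}^t\prod_{i\ne b_s^n}\xi_s^i. \tag{2}
$$

*If a draw from $\pi_t$ is completed by an index $n$ with probabilities $W_t^{1:N}$, then $(\theta,\mathbf x_{1:t}^n)$ has density $p(\theta,x_{1:t}|y_{1:t})$.*

See Appendix A for the proof.

### 3.2. Stability and computational cost

Let $T=t+p$, with $t,p\ge1$. As in CJP, suppose that a particle has law $\pi_t$ at time $t$, and that its filter then runs to time $T$. The resulting density is

$$
\bar\pi_{t,T}=p(\theta|y_{1:t})\,\psi_{T,\theta}\,\hat Z_t/Z_t,
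$$

and the normalised weight is $\pi_T/\bar\pi_{t,T}$. The limiting effective sample sizes of SMC² and IBIS are defined by

$$
\frac1{\mathcal E^N_{t,T}}=\mathbb E_{\bar\pi_{t,T}}\left[\Big(\frac{\pi_T}{\bar\pi_{t,T}}\Big)^2\right],\qquad
\frac1{\mathcal E^\infty_{t,T}}=\int\frac{p(\theta|y_{1:T})^2}{p(\theta|y_{1:t})}\,d\theta .
$$

Both lie in $[0,1]$. Substituting (1) gives

$$
\frac1{\mathcal E^N_{t,T}}=\int\frac{p(\theta|y_{1:T})^2}{p(\theta|y_{1:t})}\,V(\theta)\,d\theta,\qquad
V(\theta)=\mathbb E_{\psi_{T,\theta}}\left[\frac{(\hat Z_T/Z_T)^2}{\hat Z_t/Z_t}\right]. \tag{3}
$$

The first assumptions of CJP are that, for all values of the arguments,

- **(H1a)** $f_\theta(x|x')\le\beta f_\theta(x|x'')$;
- **(H1b)** $g_\theta(y|x)\le\delta\,g_\theta(y|x')$.

These are conditions for the bootstrap filter, which we use from now on. They do not constrain other proposals, whose weights may have infinite variance; see Section 5 for that case.

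The second assumptions concern $l_n(\theta)=\log p(y_{1:n}|\theta)$ and hold almost surely.

- **(H2a)** A maximiser $\hat\theta_n$ of $l_n$ exists and tends to $\theta_0$.
- **(H2b)** $-\nabla^2l_n(\hat\theta_n)/n$ tends to the Fisher information $I=I(\theta_0)$.
- **(H2c)** For all small $\rho>0$, $\ \limsup_n n^{-1}\sup_{|\theta-\hat\theta_n|>\rho}\{l_n(\theta)-l_n(\hat\theta_n)\}<0$.
- **(H2d)** $l_n/n$ is of class $C^6$, with derivatives bounded on compact sets uniformly in $n$.

We adopt the customary conventions for such conditions, which CJP do not spell out. The data have the law $\mathbb P$ of the model at $\theta_0$, an interior point of $\Theta\subset\mathbb R^d$. The matrix $I$ is positive definite, and the prior density is continuous and positive at $\theta_0$. CJP mention only order six in (H2d); we read it as covering the orders up to six, and use only the third.

**Proposition 2.** *Assume (H1a) and (H1b), and put $\kappa=\beta\delta$.*

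*(a) For every data sequence and all $t,p,N\ge1$,*

$$
\exp\Big(-\frac{\kappa p+\kappa^2\beta^4}{N}\Big)\,\mathcal E^\infty_{t,t+p}\ \le\ \mathcal E^N_{t,t+p}\ \le\ \mathcal E^\infty_{t,t+p}. \tag{4}
$$

*In particular, $\mathcal E^N_{t,t+p}\ge\frac12\mathcal E^\infty_{t,t+p}$ whenever $N>\eta p$, where $\eta=2(\kappa+\kappa^2\beta^4)$.*

*(b) Assume also (H2a)–(H2d). For all $\gamma,\varepsilon\in(0,1)$ and $\eta>0$, there are $\tau>0$ and $t_0$ such that*

$$
\mathbb P\big(\mathcal E^N_{t,t+p}\ge\gamma\big)\ge1-\varepsilon\qquad\text{for } t\ge t_0,\quad p=\lceil\tau t\rceil,\quad N=\lceil\eta t\rceil .
$$

Part (a) is proved in Appendix B. It contains CJP's part (a), under the same hypotheses.

Part (b) is proved in Appendix C. CJP's version also depends on (H1), through its use of part (a), but it asserts the bound for all $t\ge t_0$ with no exceptional probability. We do not prove that assertion, because it is false (Section 4.2). The step from IBIS to SMC² does hold for each data sequence: by (4), any lower bound $\gamma'$ on $\mathcal E^\infty_{t,t+\lceil\tau t\rceil}$ gives any lower bound $\gamma<\gamma'$ for SMC² once $\eta$ is large.

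Part (b) suggests resampling at times $t_{j+1}=t_j+\lceil\tau t_j\rceil$, with $N=\lceil\eta t_j\rceil$ in block $j$. With $N_\theta$ parameter particles, that block and its move step cost $O(N_\theta t_j^2)$. The total up to time $t$ is $O(N_\theta t^2)$, as in CJP. Like theirs, our analysis assumes that each move step returns draws from $\pi_t$.

## 4. Illustrations

### 4.1. The past cannot be conditioned away

Proposition 3 in CJP's Appendix B asserts that, given the particles at time $t$, the second moment of $(\hat Z_T/\hat Z_t)/(Z_T/Z_t)$ is at most $1+4\kappa p/N$ for $N\ge\kappa p$.

Take $p=1$ and a two-state model with positive densities, in which $v(x)=p(y_{t+1}|x_t=x,\theta)$ is not constant. With positive probability, all particles at time $t$ sit where $v$ is largest. On this event, the conditional mean of $\hat Z_T/\hat Z_t$ is $\max v$ for every $N$. But $Z_T/Z_t<\max v$, since the exact filter charges both states. By Jensen's inequality, the asserted bound fails for large $N$.

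One must therefore average over the configuration at time $t$. The term $\kappa^2\beta^4/N$ in (4) accounts for this.

### 4.2. Part (b) does not hold almost surely

Let the state space be a single point, let the $y_t$ be independent $\mathcal N(\theta,1)$, and take a standard normal prior. All the assumptions hold, and $\mathcal E^N=\mathcal E^\infty$ for every $N$. The posterior has mean $\bar\theta_t=\sum_{s\le t}y_s/(t+1)$ and variance $1/(t+1)$. By the Cauchy–Schwarz inequality,

$$
(\bar\theta_T-\bar\theta_t)^2=\left\{\int(\theta-\bar\theta_t)\frac{p(\theta|y_{1:T})}{p(\theta|y_{1:t})}\,p(\theta|y_{1:t})\,d\theta\right\}^2\le\frac1{(t+1)\,\mathcal E^\infty_{t,T}} .
$$

Suppose that $\mathcal E^\infty_{t,t+\lceil\tau t\rceil}\ge\gamma$ for all $t\ge t_0$, where $\gamma,\tau>0$ and $t_0$ may depend on the data. Sum the resulting bounds over consecutive blocks starting at $t$. Since $\bar\theta_n\to\theta_0$ almost surely,

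$$
|\bar\theta_t-\theta_0|\le(\gamma t)^{-1/2}\sum_{j\ge0}(1+\tau)^{-j/2}\qquad(t\ge t_0).
$$

Thus $\sqrt t\,|\bar\theta_t-\theta_0|$ is bounded. By the law of the iterated logarithm, this has probability zero.

## 5. Extensions

Inequality (4) holds for general proposals if (H1b) is replaced by $R(w_s)\le\delta$, where $w_s$ is the weight as a function of the pair (parent, offspring). In Appendix B, regard these pairs as the particles and take

$$
h_s=w_s\,p(y_{s+1:T}|x_s,\theta)\quad(s\le T),\qquad k_s=w_s\,p(y_{s+1:t}|x_s,\theta)\quad(s\le t).
$$

The pairs are conditionally independent and identically distributed, (5) and (6) still hold, and the ratios $h_s/k_s$ for $s\le t$ are unchanged. The rest of the proof uses nothing else.

## Appendix A: Proof of Proposition 1

Fix $n$ and write $b_s=b_s^n$. Since $\ell_sW_s^i=w_s^i/N$,

$$
\hat Z_t\,W_t^n\prod_{s=1}^t\xi_s^{b_s}
=\prod_{s=1}^t\ell_sW_s^{b_s}q_s^{b_s}
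=N^{-t}\prod_{s=1}^tw_s^{b_s}q_s^{b_s}
=N^{-t}p(\mathbf x_{1:t}^n,y_{1:t}|\theta).
$$

Multiply by $p(\theta)/p(y_{1:t})$ and by the remaining factors $\xi_s^i$. This shows that $\pi_tW_t^n$ is the $n$th term of (2). Summing over $n$ gives (2).

Now fix $\theta$, the labels $b_{1:t}$ and the trajectory they carry. Integrate the other particles and their ancestor indices out of $\pi_tW_t^n$, from time $t$ down to time $1$. Each $\xi_s^i$ integrates to one, leaving $N^{-t}p(\theta,\mathbf x_{1:t}^n|y_{1:t})$. There are $N^t$ label sequences, which proves the other two claims. ∎

## Appendix B: Proof of Proposition 2(a)

By (3), it suffices to show that $1\le V(\theta)\le\exp\{(\kappa p+\kappa^2\beta^4)/N\}$ whenever $Z_T>0$. Fix such a $\theta$, and write $g_s=g_\theta(y_s|\cdot)$ and $f\varphi(x)=\int f_\theta(x'|x)\varphi(x')\,dx'$. By (H1b), each $g_s$ is bounded away from zero and infinity.

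Define backward functions for the two horizons:

$$
h_{T+1}=1,\quad h_s=g_s\,fh_{s+1}\ \ (s\le T);\qquad\quad
k_s=1\ \ (s>t),\quad k_s=g_s\,fk_{s+1}\ \ (s\le t).
$$

Since $R(g_s)\le\delta$ and $R(f\varphi)\le\beta$ for bounded positive $\varphi$,

$$
R(h_s)\le\kappa,\qquad R(k_s)\le\kappa. \tag{5}
$$

**Step 1: factorise.** Let $m_s$ be the empirical measure of $x_s^{1:N}$, and let $\mathbb E_{s-1}$ denote expectation under $\psi_{T,\theta}$ given the generations before $s$. Given those generations, the $x_s^i$ are independent with common law

$$
\nu_1=\mu_\theta,\qquad \nu_s=\sum_iW_{s-1}^if_\theta(\cdot|x_{s-1}^i)\quad(s\ge2).
$$

By definition, $\ell_s\,\nu_{s+1}(h_{s+1})=m_s(g_s\,fh_{s+1})=m_s(h_s)$. Multiply over $s\le T$ and use $\nu_1(h_1)=Z_T$. Doing the same with $k_s$ over $s\le t$, we get

$$
\frac{\hat Z_T}{Z_T}=\prod_{s=1}^TA_s,\qquad\frac{\hat Z_t}{Z_t}=\prod_{s=1}^TB_s,\qquad A_s=m_s(\bar h_s),\quad B_s=m_s(\bar k_s), \tag{6}
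$$

where $\bar h_s=h_s/\nu_s(h_s)$ and $\bar k_s=k_s/\nu_s(k_s)$. Both functions have $\nu_s$-mean one and, by (5), take values in $[1/\kappa,\kappa]$. By (6), $V(\theta)=\mathbb E\prod_sA_s^2/B_s$.

**Step 2: bound one factor.** The identity $A^2/B=2A-B+(A-B)^2/B$ gives

$$
\mathbb E_{s-1}\frac{A_s^2}{B_s}=1+v_s,\qquad v_s=\mathbb E_{s-1}\frac{(A_s-B_s)^2}{B_s}\ge0 .
$$

Here $A_s-B_s$ is an average of $N$ conditionally independent centred variables. For $s>t$ we have $B_s=1$, so

$$
v_s\le\nu_s(\bar h_s^2)/N\le\kappa/N. \tag{7}
$$

For $s\le t$, put $r_s=h_s/k_s$ and $\Delta_s=R(r_s)-1$. The function $\bar h_s/\bar k_s$ is proportional to $r_s$ and has mean one under the probability measure $\bar k_s\nu_s$. Hence $|\bar h_s-\bar k_s|\le\Delta_s\bar k_s$. Using $B_s\ge1/\kappa$,

$$
v_s\le\frac\kappa N\,\nu_s\big((\bar h_s-\bar k_s)^2\big)\le\frac\kappa N\,\Delta_s^2\,\nu_s(\bar k_s^2)\le\frac{\kappa^2\Delta_s^2}N. \tag{8}
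$$

**Step 3: sum over the past.** Since $r_t=fh_{t+1}$, we have $\Delta_t\le\beta$. For $s<t$, we have $r_s=Qr_{s+1}$, where $Q$ is the Markov kernel

$$
Q(x,dx')=\frac{f_\theta(x'|x)\,k_{s+1}(x')\,dx'}{fk_{s+1}(x)} .
$$

By (H1a), $Q(x,\cdot)\ge\beta^{-2}Q(\tilde x,\cdot)$ for all $x,\tilde x$. Applying this to $\varphi=r_{s+1}-\inf r_{s+1}\ge0$ gives

$$
r_s(\tilde x)-r_s(x)=Q\varphi(\tilde x)-Q\varphi(x)\le(1-\beta^{-2})\sup\varphi .
$$

Also $\inf r_s\ge\inf r_{s+1}$. Therefore $\Delta_s\le(1-\beta^{-2})\Delta_{s+1}$, and

$$
\sum_{s\le t}\Delta_s^2\le\beta^2\sum_{j\ge0}(1-\beta^{-2})^j=\beta^4 .
$$

The bounds (7) and (8) are deterministic. Conditioning successively for $s=T,\dots,1$ thus yields

$$
1\le V(\theta)\le\Big(1+\frac\kappa N\Big)^p\prod_{s\le t}\Big(1+\frac{\kappa^2\Delta_s^2}N\Big)\le\exp\Big(\frac{\kappa p+\kappa^2\beta^4}N\Big).
$$

This proves (4). If $N>2(\kappa+\kappa^2\beta^4)p$, the exponential factor in (4) exceeds $e^{-1/2}>1/2$. ∎

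## Appendix C: Proof of Proposition 2(b)

Let $\Pi_n$ be the posterior law of $\theta$ given $y_{1:n}$, and put

$$
u(\theta)=\frac{p(y_{t+1:T}|y_{1:t},\theta)}{p(y_{t+1:T}|y_{1:t},\theta_0)} .
$$

The inequality $a^2/b\ge2a-b$ gives

$$
\mathcal E^\infty_{t,T}=\frac{\Pi_t(u)^2}{\Pi_t(u^2)}\ge1-\Pi_t\big((u-1)^2\big). \tag{9}
$$

We show that $u$ is bounded everywhere, and close to one where $\Pi_t$ has its mass. As usual, $O_{\mathbb P}(1)$ means bounded in probability.

**Step 1: concentration.** We claim that

$$
\Lambda_n(y_{1:n}):=\sup_\theta l_n(\theta)-l_n(\theta_0)=O_{\mathbb P}(1),\qquad
D_n:=n\,\Pi_n\big(|\theta-\theta_0|^2\wedge1\big)=O_{\mathbb P}(1). \tag{10}
$$

Choose $0<c<C$ so that the eigenvalues of $I$ lie in $(2c,2C)$. By (H2a), (H2b) and the bound on third derivatives, almost surely

$$
\lim_{\rho\to0}\ \limsup_{n\to\infty}\ \sup_{|\theta-\theta_0|\le\rho}\big\|\nabla^2l_n(\theta)/n+I\big\|=0. \tag{11}
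$$

Put $S_n=\nabla l_n(\theta_0)/\sqrt n$. By Taylor's formula, there is almost surely a $\rho>0$ such that, for all large $n$ and $|z|\le\rho\sqrt n$,

$$
S_n\cdot z-C|z|^2\le l_n(\theta_0+z/\sqrt n)-l_n(\theta_0)\le S_n\cdot z-c|z|^2. \tag{12}
$$

For fixed $z$, the exponential of the middle term is a likelihood ratio, so its mean is at most one. Apply Markov's inequality with $z$ equal to plus or minus each coordinate vector. The lower bound in (12) then gives $S_n=O_{\mathbb P}(1)$. By (H2a) and the upper bound, $0\le\Lambda_n\le|S_n|^2/(4c)$ for large $n$. This is the first claim.

Shrink $\rho$ so that $p(\theta)/p(\theta_0)\in[1/2,2]$ for $|\theta-\theta_0|\le\rho$. Outside this ball, (H2a) and (H2c) give $l_n(\theta)-l_n(\theta_0)\le\Lambda_n-an$ for large $n$, with a random $a>0$ not depending on $n$. Substituting $\theta=\theta_0+z/\sqrt n$ inside the ball and using (12), we get, for large $n$,

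$$
D_n\le\frac{2\int_{\mathbb R^d}|z|^2e^{|S_n||z|-c|z|^2}dz+n^{1+d/2}e^{\Lambda_n-an}/p(\theta_0)}{\frac12\int_{|z|\le1}e^{-|S_n|-C}\,dz}=O_{\mathbb P}(1).
$$

**Step 2: a global bound on $u$.** The conditional likelihood $p(y_{t+1:T}|y_{1:t},\theta)$ is the integral of $h_{t+1}$ against the predictive law of $x_{t+1}$. The likelihood of $y_{t+1:T}$ regarded as a new series is the integral of the same function against $\mu_\theta$. By (5), these agree within a factor $\kappa$, for every $\theta$.

It follows that $\sup\log u\le2\log\kappa+\Lambda_p(y_{t+1:T})$. It also follows, taking $\theta=\theta_0$, that the law of $y_{t+1:T}$ is at most $\kappa$ times the law of $y_{1:p}$. Hence

$$
\mathbb P(\sup\log u>K)\le\kappa\,\mathbb P\{\Lambda_p(y_{1:p})>K-2\log\kappa\}.
$$

By (10), we may therefore fix constants $K\ge1$ and $D$, *not depending on $\tau$*, such that for all large $t$ and $p$,

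$$
\mathbb P(\sup\log u\le K,\ D_t\le D)\ge1-\varepsilon/2. \tag{13}
$$

**Step 3: a local bound by convexity.** Fix $\tau>0$ and let $p=\lceil\tau t\rceil$. For $|z|\le1$, put

$$
F(z)=\log u(\theta_0+z/\sqrt p)+C|z|^2 .
$$

Up to a constant, $\log u=l_T-l_t$. Since $T/p$ is bounded, (11) shows that almost surely $\nabla^2F\to2C\,\mathrm{Id}-I$ uniformly on the unit ball as $t\to\infty$. This limit is positive definite. So, for large $t$, with probability at least $1-\varepsilon$ the event in (13) holds and $F$ is convex. We work on this event.

We have $F(0)=0$ and $F\le K+C$. Convexity gives $F(z)\le(K+C)|z|$ and $F(z)\ge-F(-z)$. Thus

$$
|\log u(\theta_0+z/\sqrt p)|\le(K+2C)|z|\qquad(|z|\le1).
$$

Combining this with $0\le u\le e^K$, and writing $L=e^K(K+2C)$, we get

$$
|u(\theta)-1|\le L\,\big(\sqrt p\,|\theta-\theta_0|\wedge1\big)\qquad\text{for all }\theta\in\Theta .
$$

By (9), $\mathcal E^\infty_{t,T}\ge1-L^2D\,p/t$. With $N=\lceil\eta t\rceil$, inequality (4) now gives, for large $t$,

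$$
\mathcal E^N_{t,T}\ge1-L^2D\,\frac pt-\frac{\kappa p+\kappa^2\beta^4}N\ge1-2\tau\Big(L^2D+\frac\kappa\eta\Big).
$$

Since $L$ and $D$ do not depend on $\tau$, we can choose $\tau$ so that the right-hand side is at least $\gamma$. ∎
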